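# The recognizer as a rater: when two votes and a noisy score identify the expert population

Claude

*Autonomous unpublished manuscript*

## Abstract

Medical images are labelled by small expert panels, but we would like to know how the whole expert population would judge them. A panel of $m$ raters reveals only $m$ moments of the share $Q$ of experts who would pass a case. We show that an imperfect recognizer can supply the rest. Suppose that its score is a bounded, strictly increasing function of $Q$ plus independent noise, and that this function, the noise law and the law of $Q$ are all unknown. Two votes per case then identify the joint law of the score and $Q$, provided that at one end of its support $Q$ has an atom, or has a smooth power-law density and the function is smooth there with positive slope. Every finite expert pool qualifies, and the noise law is unrestricted. One vote is not enough. For finite pools in which every share occurs, we construct finite-sample confidence sets for the law of $Q$ that shrink at rate $n^{-1/2}$, and a threshold certified against the population majority. For finite pools and Gaussian noise, three votes suffice even after an unknown monotone rescaling of the score. Finally, for an infinite pool and a score with bounded density and root-mean-square error $\sigma$, we show that the best confidence width without any model for the recognizer is of order $\sigma^{2/3}+n^{-1/5}$.

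**Keywords:** rater disagreement; reference standard; identifiability; blind deconvolution; measurement error; risk control

## 1. Introduction

Before clipping in laparoscopic cholecystectomy, a surgeon should establish the critical view of safety (CVS). Whether it has been reached is a matter of expert judgement. In the SAGES CVS Challenge, each video was judged by three experts from a pool of twenty (Alapatt et al., 2026), so the label of a borderline video depends on who was asked.

Xiang, Yu and Xu (2026) modelled this through the latent share $Q$ of experts who would pass a video. They proved that calibrating an average error rate concentrates false confirmations on disputed videos. For scores equal to an increasing function of $Q$ plus Gaussian noise, they showed that the effect grows as the noise falls.

Their analysis leaves two questions open. How sensitive could any recognizer be once disputed videos are protected? And how many disputed videos would the expert population itself reject? On their training data, the vote counts place the first quantity between 0.51 and 0.95 and the second between 0.38 and 1.00. More videos would not close these ranges, and the remedy they suggest is a larger panel.

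These bounds use the votes alone. Every video also has a score, which is a further measurement of $Q$. The obstacle is that this measurement has never been calibrated against $Q$. A weak association between scores and votes could mean that the recognizer is poor, or that the experts are divided. We ask whether the data can tell these explanations apart. Our contributions are:

1. **Identification from two votes** (Section 4.1). If the score is a bounded, strictly increasing function of $Q$ plus independent noise, two votes identify the law of $Q$ and, up to a shift, the function and the noise law (Theorem 1). The only further condition concerns one endpoint of the support of $Q$, and it is automatic for finite pools. One vote does not suffice (Proposition 1).
2. **Identification without a score scale** (Section 4.2). For finite pools, three votes suffice in a class that contains every monotone rescaling of the Gaussian model (Theorem 2).
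3. **The price of dropping the model** (Section 4.3). For an infinite pool and a score with bounded density, we find the optimal order of the width of distribution-free confidence intervals (Theorem 3).
4. **Certification against the population** (Section 5). Under the additive model, we select a threshold with a finite-sample guarantee against the majority of the whole pool. If the pool is finite and every share occurs, the law of $Q$ is recovered at rate $n^{-1/2}$ (Theorem 4).

## 2. Related work

**Inference from votes alone.** Identifying a mixture of $k$ binomial laws takes $2k-1$ votes (Teicher, 1963). Tian et al. (2017) study estimation of a general mixing law, and a recent preprint gives minimax rates for threshold metrics from few answers (arXiv:2612.48663). Lee and Valiant (2021) collect further votes adaptively. Ushio et al. (2026) estimate optimal classification performance from soft labels. We keep the panel at two or three raters and use the score as additional data.

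**Measurement error and latent classes.** Kotlarski (1967) identifies a latent law from two measurements with independent additive errors. Schennach and Hu (2013) allow an unknown regression function without side information. Gassiat et al. (2022) remove assumptions on the noise law for multivariate signals. These are the closest results we know, and each needs at least two coordinates with independent additive errors. A binary vote has no such error, because its variance depends on $Q$.

Hu and Schennach (2008) permit non-additive errors, but need injectivity conditions that a few binary votes cannot meet for continuous $Q$. Tensor arguments (Allman et al., 2009), applied to a score and two blocks of votes, need about as many votes as $Q$ has values. Results for location mixtures with an unknown component assume symmetry and treat two or three components (Bordes et al., 2006; Hunter et al., 2007).

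**Blind deconvolution.** Our first step is the cross-relation used in blind channel identification (Xu et al., 1995). Cancelling an unknown noise law near frequency zero and continuing analytically follows Gassiat and Rousseau (2016) and Gassiat et al. (2022). Channel identification usually assumes that the channel transforms have no common zero. We use instead a nonlinear constraint supplied by the second vote.

**Distribution-free inference.** With one binary label per case and non-atomic features, distribution-free intervals for the label probability cannot shrink (Barber, 2020). Johnson et al. (2024) show that pairs of labels remove this obstacle by revealing a predictor's squared error. Theorem 3 uses their device and determines the optimal rate for a threshold risk.

## 3. Problem formulation

**Panels.** A panel of $m$ raters is drawn from a pool of $J$ experts, where $m\le J\le\infty$. Let $Q\in[0,1]$ be the share of the pool that would pass a video, and let $\pi$ be its law. If $J$ is finite, then $Q\in\{0,1/J,\dots,1\}$ and the vote count $V$ is hypergeometric given $Q$. If $J=\infty$, then $V$ is binomial given $Q$.

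In both cases the $j$th factorial moment of $V$ given $Q$ is a polynomial of degree exactly $j$, for $j\le m$. Hence there are known functions $b_j$ with

$$\mathbb E[b_j(V)\mid Q]=Q^j,\qquad j=0,\dots,m. \tag{1}$$

**Scores.** A fixed recognizer gives each video a real score $S$, which is independent of $V$ given $Q$. We observe independent copies of $(S,V)$ and call their law the *observed law*.

**Population quantities.** The rule that confirms when $S>\tau$ has population false-confirmation rate

$$\mathrm{FR}_{\rm pop}(\tau)=\mathbb P(S>\tau\mid Q\le 1/2).$$

Let $P_{\rm suf}(q)$ be the probability that a three-rater panel gives at least two votes, and $P_{\rm dis}(q)$ the probability that it gives exactly one. The *ceiling* on protected sensitivity is

$$\beta_\alpha=\max_{u:[0,1]\to[0,1]}\left\{\frac{\mathbb E[u(Q)P_{\rm suf}(Q)]}{\mathbb E P_{\rm suf}(Q)}:\ \frac{\mathbb E[u(Q)P_{\rm dis}(Q)]}{\mathbb E P_{\rm dis}(Q)}\le\alpha\right\}.$$

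Both quantities, when defined, are determined by the joint law of $(S,Q)$.

## 4. Theory

### 4.1. Two votes and an additive score

**Assumption 1 (additive noise).** $S=\eta(Q)+\varepsilon$, where the *link* $\eta:[0,1]\to\mathbb R$ is strictly increasing and $\varepsilon$ is independent of $(Q,V)$.

A *model* is a triple $(\pi,\eta,G)$, where $G$ is the law of $\varepsilon$. The link is bounded but need not be continuous. The noise may be skewed, discrete or heavy-tailed, and its characteristic function may have zeros.

**Assumption 2 (one regular edge).** Let $q_0$ be the lowest point of the support of $\pi$. One of the following holds.

- (a) $\mathbb P(Q=q_0)>0$.
- (b) On some interval $[q_0,q_0+c]$, the law $\pi$ has density $(q-q_0)^{a-1}w(q)$ with $a>0$. The functions $w$ and $\eta$ are $C^\infty$ on this interval, $w(q_0)>0$ and $\eta'(q_0)>0$.

Case (a) covers every finite pool, and every population in which some fraction of videos is rejected unanimously. Case (b) covers every beta law with a smooth link of positive slope. Replacing $(S,Q)$ by $(-S,1-Q)$ lets us use the upper endpoint instead.

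**Theorem 1 (two votes identify the population).** *Let $m\ge2$, and let $(\pi,\eta,G)$ satisfy Assumptions 1 and 2. Let $(\tilde\pi,\tilde\eta,\tilde G)$ satisfy Assumption 1 and give the same observed law. Then $\tilde\pi=\pi$, and there is a constant $c$ such that $\tilde\eta=\eta+c$ holds $\pi$-almost everywhere and $\tilde G$ is the law of $\varepsilon-c$. In particular, the two models give the same law of $(S,V,Q)$.*

The competing model need not satisfy Assumption 2.

The proof (Appendix A) starts from the law of $\theta=\eta(Q)$ weighted by $1$, $Q$ and $Q^2$. By (1), we observe these three measures blurred by the same noise. Before blurring, they satisfy $\operatorname{Var}(Q\mid\theta)=0$, and we show that only one way of removing the blur achieves this. The difficulty is that two candidate noise laws need not differ by convolution with a probability measure, so their variances cannot simply be compared. We first show that the competitor inherits the behaviour of the true model at the edge, and then propagate equality across the support.

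**Proposition 1 (one vote is not enough).** *Let $m=1$ and $k\ge2$, with $k=J$ if the pool is finite. For any noise $\varepsilon$, the following models satisfy Assumptions 1 and 2 and have the same observed law:*

- *(i) $kQ\sim\mathrm{Bin}(k,1/2)$ and $S=kQ+\varepsilon$;*
- *(ii) $Q\sim\mathrm{Bernoulli}(1/2)$ and $S=Q+B+\varepsilon$, with an independent $B\sim\mathrm{Bin}(k-1,1/2)$.*

With $\varepsilon=0$, the first model is a perfect recognizer facing divided experts. The second is a noisy recognizer facing unanimous experts.

### 4.2. Three votes and an unknown score scale

Threshold rules are unchanged by a monotone rescaling of the score, but additivity is not. For finite pools we can treat a class of recognizers that is closed under rescaling. It has the form of the association model of Goodman (1979).

**Assumption 3 (exponential tilt).** Given $Q=q$, the score has law $c(q)\exp\{\eta(q)t(s)\}H(ds)$, where $c(q)$ normalizes the law and $\eta$ is strictly increasing. The function $t$ satisfies $H\{t<-K\}>0$ for every $K$. The functions $\eta$ and $t$ and the $\sigma$-finite measure $H$ are unknown.

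This includes $S=T(\eta(Q)+\sigma Z)$ for standard normal $Z$, any $\sigma>0$ and any strictly increasing $T$. It also includes scores with conditional distribution function $F^{\eta(q)}$, for continuous $F$ and positive $\eta$.

**Theorem 2 (three votes need no scale).** *Let $3\le m\le J<\infty$. Two models that satisfy Assumption 3 and have the same observed law have the same law of $(S,V,Q)$.*

In the rescaled Gaussian family, the law of $Q$ is therefore determined by the vote frequencies and the receiver operating characteristic curves between vote strata.

**Corollary 1 (the Gaussian panel model).** *Take any finite pool, three votes and the Gaussian-noise recognizer of Xiang et al. (2026, Theorem 2), with unknown link and noise level, observed through an unknown strictly increasing function. Within this family, the observed law determines $\beta_\alpha$, $\mathrm{FR}_{\rm pop}$ and $\mathbb P(Q<1/2\mid V=1)$ whenever they are defined.*

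### 4.3. The price of dropping the model

Now let $J=\infty$, and let $S\in[0,1]$ be an arbitrary prediction of $Q$. Put

$$\rho(\tau)=\mathbb P(S>\tau,\ Q\le1/2).$$

Call a confidence interval or band *distribution-free* if its coverage is at least $1-\delta$ for every law of $(S,Q)$ on $[0,1]^2$. Let $\mathcal P_\sigma$ be the set of laws under which $S$ has a density bounded by $L$ and $\mathbb E(S-Q)^2\le\sigma^2$.

**Theorem 3 (optimal width without a model).** *Fix $m\ge2$, $L\ge1$ and $0<\delta\le1/4$. There are constants $c,C>0$ such that the following hold for every sample size $n\ge2$.*

- *(i) There is a distribution-free band for $\rho$ whose expected width is at most $C(\sigma^{2/3}+n^{-1/5})$ on $\mathcal P_\sigma$, for all $\sigma\in[0,1]$ at once.*
- *(ii) For each $\sigma\in[0,1]$, every distribution-free interval for $\rho(1/2)$ has expected length at least $c(\sigma^{2/3}+n^{-1/5})$ at some law in $\mathcal P_\sigma$.*

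Without a model, recognizer error thus sets a worst-case floor that no number of videos removes. Under the assumptions of Theorem 1 or 2, identification is exact however large the noise is.

## 5. Method

For a model satisfying Assumption 1, let $F_v(s)=\mathbb P(S\le s,V=v)$. Let $\hat F_v$ be its empirical version from $n$ independent calibration videos that were not used to train the recognizer. The *oracle threshold* of a model is the least $\tau$ with $\mathrm{FR}_{\rm pop}(\tau)\le\alpha$, where $0<\alpha<1$. We set it to $-\infty$ if $\mathbb P(Q\le1/2)=0$.

**Algorithm 1 (population-certified confirmation).**

1. Set $r_n=\sqrt{\log(2(m+1)/\delta)/(2n)}$.
2. Let $\mathcal C_n$ contain every model with $\max_v\|F_v-\hat F_v\|_\infty\le r_n$.
3. Let $\hat\tau$ be the supremum of their oracle thresholds, or $+\infty$ if $\mathcal C_n$ is empty.
4. Confirm when $S>\hat\tau$.

**Theorem 4 (validity and rate).** *Let $m\ge2$. Suppose that Assumption 1 holds and $\mathbb P(Q\le1/2)>0$. On an event of probability at least $1-\delta$, the following hold.*

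- *(i) The true model lies in $\mathcal C_n$, and $\mathrm{FR}_{\rm pop}(\hat\tau)\le\alpha$.*
- *(ii) Suppose that $J<\infty$ and all $J+1$ shares have positive probability. Then every model in $\mathcal C_n$ satisfies*
$$\|\tilde\pi-\pi\|_1\le Cr_n,$$
*where $C$ depends on the true model but not on $n$ or $\delta$. If $J\ge3$, their ceilings are within $O(r_n)$ of $\beta_\alpha$ as $r_n\to0$. If the $(1-\alpha)$-quantile of $S$ given $Q\le1/2$ is unique, then $\hat\tau$ exceeds the true oracle threshold by $o(1)$.*
- *(iii) Suppose that $J=\infty$ and Assumption 2 holds. Restrict the algorithm to links whose difference quotients lie in a fixed interval $[1/\Lambda,\Lambda]$, and suppose that the true link is one of them. Then the laws of $(S,Q)$ in $\mathcal C_n$ are within Lévy–Prokhorov distance $o(1)$ of the true law.*

*The $O(\cdot)$ and $o(\cdot)$ bounds are deterministic.*

The rate $n^{-1/2}$ for $\pi$ cannot be improved, even if all $J$ experts rate every video.

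## 6. Discussion

**Why the second vote matters.** One vote reveals the mean of $Q$ at each score, and a second reveals its variance. A noiseless score would leave no such variance, so the second vote carries information about the recognizer's noise. Theorem 1 shows that this information determines the whole noise law, up to a shift.

**Beyond CVS.** In statistical terms, Theorem 1 concerns monotone binary regression on a bounded covariate that is measured once, with error of unknown law. Under the edge condition, two conditionally independent responses identify the model up to location. No instrument, validation sample or repeated covariate measurement is needed. For datasets, this is a reason to release individual votes alongside held-out scores.

**Limitations.** Assumptions 1 and 3 are substantive, and the certificate of Algorithm 1 depends on the first. An empty $\mathcal C_n$ rejects that assumption at level $\delta$, but a non-empty one does not verify it. We use the vote-count reference and independently drawn panels.

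The constant in Theorem 4 is not explicit. We expect it to be very large when the noise is wide compared with the spacing between link values. We give no efficient implementation and analyse no data, so we do not claim that the present SAGES sample yields a narrow interval.

We do not know whether Assumption 2 can be removed. Unbounded links are not covered, and neither is the case in which the score scale and a general noise law are both unknown.

## 7. Conclusion

Small panels reveal only a few moments of expert opinion. With an additive score and one regular edge, two votes reveal its whole distribution, even when the link and the noise law are unknown. In the finite-pool Gaussian model used to explain the accuracy–safety paradox, the sensitivity ceiling and the risk against the expert population are therefore identified without enlarging the panel.

## Appendix A. Proofs

A tilde marks the competing model, $*$ denotes convolution, and $\delta_x$ is the unit mass at $x$.

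### Removing the noise

Take two additive models with bounded links and the same observed law, with $m\ge2$. Monotonicity is not needed here. Put $\theta=\eta(Q)$ and $\tilde\theta=\tilde\eta(\tilde Q)$. Move constants between link and noise so that both have essential infimum $0$. For a fixed number $q_0$ and $j=0,1,2$, define

$$\mu_j(B)=\mathbb E[(Q-q_0)^j\mathbf 1\{\theta\in B\}],\qquad \nu_j(B)=\mathbb E[(\tilde Q-q_0)^j\mathbf 1\{\tilde\theta\in B\}].$$

By (1), $\mu_j*G=\nu_j*\tilde G$. Both noise characteristic functions are non-zero near the origin, so the Fourier transforms satisfy $\hat\mu_j\hat\nu_0=\hat\nu_j\hat\mu_0$ there. The measures have compact support, so both sides are entire. Hence

$$\mu_j*\nu_0=\nu_j*\mu_0. \tag{A.1}$$

This identity survives if we multiply all $\mu_j$ by one positive constant and all $\nu_j$ by another. After any such rescaling, the differences $D_j=\mu_j-\nu_j$ satisfy

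$$D_j*\mu_0=D_0*\mu_j,\qquad D_j*\nu_0=D_0*\nu_j. \tag{A.2}$$

### Proof of Theorem 1

**Step 1: a common edge.** Taking Laplace transforms in (A.1) gives

$$\frac{\mathbb E[Qe^{-s\theta}]}{\mathbb E e^{-s\theta}}=\frac{\mathbb E[\tilde Qe^{-s\tilde\theta}]}{\mathbb E e^{-s\tilde\theta}}.$$

Let $q_0$ be the lowest point of the support of $\pi$. For $q_0<y'<y$, the probability of $\{Q\ge y\}$ under the weight $e^{-s\theta}$ is at most $e^{-s(\eta(y)-\eta(y'))}/\mathbb P(Q\le y')$. The left side therefore tends to $q_0$ as $s\to\infty$. The same argument applies on the right, so $q_0$ is also the lowest point of the support of $\tilde\pi$.

For $x\ge0$, put

$$p(x)=\sup\{y\in[q_0,1]:\eta(y)\le x\}-q_0,$$

and define $r$ from $\tilde\eta$ in the same way. Both functions are non-decreasing and vanish at $0$. Strict monotonicity gives $Q-q_0=p(\theta)$ and $\{\theta=0\}=\{Q=q_0\}$ almost surely, and likewise for the competitor.

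Thus $\mu_j=p^j\mu_0$ and $\nu_j=r^j\nu_0$. On $(0,\infty)$, $p$ is positive $\mu_0$-almost everywhere and $r$ is positive $\nu_0$-almost everywhere. Since $(y-p)(y-r)$ vanishes at both $y=p$ and $y=r$, we have

$$pr\,D_0=(p+r)D_1-D_2. \tag{A.3}$$

We show that $D_0=0$ after a suitable rescaling.

**Step 2: in case (a), the competitor has an atom at $0$.** Suppose that it does not, so that $r(\tilde\theta)>0$ almost surely. Take $\theta$ and $\tilde\theta$ independent, and put $T=\theta+\tilde\theta$ and $\gamma=\mathbb P(\theta=0\mid T)$. By (A.1),

$$M_j:=\mathbb E[p(\theta)^j\mid T]=\mathbb E[r(\tilde\theta)^j\mid T]>0,\qquad j=1,2.$$

Cauchy–Schwarz, applied to the first expression, gives $M_1^2\le(1-\gamma)M_2$.

In the second expression, $r(\tilde\theta)\le r(T)$, with equality when $\theta=0$. Hence $M_1\ge\gamma r(T)$ and $M_2\le r(T)M_1$, so $M_1^2\ge\gamma M_2$.

It follows that $\gamma\le1/2$ almost surely. Multiply by $e^{-sT}$, take expectations and cancel $\mathbb E e^{-s\tilde\theta}$. This gives $\mathbb P(\theta=0)\le\frac12\mathbb E e^{-s\theta}$. Letting $s\to\infty$ contradicts $\mathbb P(\theta=0)>0$.

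**Step 3: contraction in case (a).** Rescale so that $\mu_0\{0\}=\nu_0\{0\}=1$. Because of these atoms, (A.1) implies that $\mu_1[0,x]>0$ if and only if $\nu_1[0,x]>0$. Let $U$ be the set of such $x$. Both $p$ and $r$ are positive on $U$. Moreover, $U$ carries $\mu_0-\delta_0$ and $\nu_0-\delta_0$, and hence $D_0$.

For signed measures on $[0,\infty)$, the norm $\|\lambda\|=\int e^{-sx}|\lambda|(dx)$ is submultiplicative under convolution. Choose $s$ so large that $\|\mu_0-\delta_0\|\le1/5$ and $\|\nu_0-\delta_0\|\le1/5$. The Neumann series gives a convolution inverse $\mu_0^{-1}$ of norm at most $5/4$. By (A.2),

$$D_j=D_0*\mu_j*\mu_0^{-1}.$$

All three factors live on $[0,\infty)$, and $p$ is non-decreasing. So for $j=1,2$,

$$\int_U\frac{e^{-sx}}{p(x)^j}|D_j|(dx)\le\frac54\|D_0\|\int_{\{p>0\}}\frac{e^{-sz}}{p(z)^j}\mu_j(dz)\le\frac14\|D_0\|.$$

The second identity in (A.2) gives the same bound with $r$ in place of $p$. On $U$, (A.3) yields

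$$|D_0|\le\Big(\frac1p+\frac1r\Big)|D_1|+\frac12\Big(\frac1{p^2}+\frac1{r^2}\Big)|D_2|.$$

Integrating gives $\|D_0\|\le\frac34\|D_0\|$, so $D_0=0$.

**Step 4: local kernels in case (b).** Multiply $p$ and $r$ by a common constant so that $p'(0)=1$, and redefine $\mu_j=p^j\mu_0$ and $\nu_j=r^j\nu_0$ accordingly. This preserves (A.1)–(A.3). After rescaling $\mu_0$, the measure $\mu_j$ has density $x^{a+j-1}f_j(x)$ on some interval $[0,h]$, with $f_j$ smooth and $f_j(0)=1$.

Let $I^b$ denote convolution with $x^{b-1}/\Gamma(b)$. Then $I^bI^{b'}=I^{b+b'}$. Each $I^b$ is injective on finite signed measures on $[0,t)$, because it can be completed to an integer number of integrations.

We claim that if $f$ is smooth and $f(0)=1$, then

$$x^{b-1}f(x)=\Gamma(b)\,I^b(\delta_0+\varphi)\quad\text{on }[0,h],\text{ with }\varphi\text{ bounded}.$$

To see this, write $f=1+xg$ and take an integer $N>b$. A change of variable shows that $I^{N-b}(x^bg)=x^Ng_1$ with $g_1$ smooth. Then $\varphi=(x^Ng_1)^{(N)}/\Gamma(b)$ has the required property.

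On $[0,h]$, the Neumann series inverts $\delta_0+\varphi$, and the inverse is $\delta_0$ plus a bounded function. Applying the claim to $\mu_0,\mu_1,\mu_2$ therefore gives two facts:

- Convolution with $\mu_0$ is injective on finite signed measures on $[0,t)$, for each $t\le h$.
- On $[0,h)$ we have $\mu_j=\kappa_j*\mu_0$, where

$$\kappa_1(x)=a+O(x),\qquad\kappa_2(x)=a(a+1)x+O(x^2). \tag{A.4}$$

Cancelling $\mu_0$ in (A.1) shows that $\nu_j=\kappa_j*\nu_0$ on $[0,h)$ as well.

**Step 5: the competitor has the same power law.** The measure $\nu_1=\kappa_1*\nu_0$ has a density. Since $\nu_1=r\nu_0$, so does $\nu_0$ on $(0,h)$. Put $W=I^2\nu_0$. For $x>0$ we have $W'(x)=\nu_0[0,x]>0$ and $0<W\le xW'$.

By (A.4) and the positivity of $\nu_0$, almost everywhere near $0$,

$$rW''=aW'\,(1+O(x)),\qquad r^2W''=a(a+1)W\,(1+O(x)).$$

Eliminating $r$ gives

$$\Big(\frac W{W'}\Big)'=1-\frac{WW''}{(W')^2}=\frac1{a+1}+O(x).$$

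The ratio $W/W'$ is locally absolutely continuous and tends to $0$ at the origin. Hence $W/W'=x(1+O(x))/(a+1)$. Integrating again gives $W=Cx^{a+1}(1+O(x))$ with $C>0$. In particular $W'(0+)=0$, so $\nu_0$ has no atom at $0$.

Substituting back gives $r=x(1+O(x))$. After rescaling, $\nu_0$ has density $x^{a-1}(1+O(x))$.

**Step 6: equality near the edge.** Near $0$, the measure $D_0$ now has a density $D=O(x^a)$. For small $h_1$, let $A$ be the essential supremum of $|D(x)|/x^a$ on $(0,h_1)$. Put $Z=I^2D$. Insert $D_j=\kappa_j*D$, (A.4) and $p,r=x+O(x^2)$ into (A.3). This gives

$$x^2Z''-2axZ'+a(a+1)Z=O(Ax^{a+3}),$$

with a constant independent of $h_1$.

The left side equals $x^{a+2}u''$, where $u=x^{-a}Z$. Also $u(0+)=u'(0+)=0$. Therefore $u''=O(Ax)$, $u'=O(Ax^2)$ and $u=O(Ax^3)$. It follows that $D=(x^au)''=O(Ax^{a+1})$, so $A\le Ch_1A$. For $h_1$ small enough, $A=0$.

**Step 7: propagation in case (b).** Suppose that $D_0\ne0$, and let $x_0\ge h_1$ be the lowest point of its support. By (A.2), $D_j*\mu_0$ vanishes below $x_0$. So does $D_j$: otherwise, apply the injectivity of Step 4 at the lowest point of its support.

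The same injectivity, applied at $x_0$, gives $D_j=\kappa_j*D_0$ on $[x_0,x_0+h)$. The kernels are bounded, and $p$ and $r$ are bounded below by a positive constant on $[h_1,\infty)$. By (A.3), for $0<t\le h$,

$$|D_0|\big([x_0,x_0+t)\big)\le Ct\,|D_0|\big([x_0,x_0+t)\big).$$

For small $t$ this contradicts the choice of $x_0$. Hence $D_0=0$.

**Step 8: conclusion.** In both cases $D_0=0$. The two rescaling constants agree, because $\mu_0$ and $\nu_0$ were probability measures. The real zeros of $\hat\mu_0$ are isolated. Thus (A.2) gives $D_1=0$, and $\mu_0*G=\mu_0*\tilde G$ gives $G=\tilde G$. Finally, $D_1=0$ means that $p=r$ almost everywhere for $\mu_0$, so $(\theta,Q)$ and $(\tilde\theta,\tilde Q)$ have the same law. Undoing the initial shifts proves the theorem. ∎

### Proof of Proposition 1

Let $B_1,\dots,B_k$ be independent fair bits. In both models, $(S,V)$ has the law of $(B_1+\dots+B_k+\varepsilon,\ B_1)$. For model (i), use $\mathbb P(B_1=1\mid\sum_iB_i)=\sum_iB_i/k$. For model (ii), take $Q=B_1$. ∎

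### Proof of Theorem 2

Put $\mathbf e(y)=(1,y,y^2,y^3)$. By (1), the observed law determines $\mathbb E[\mathbf e(Q)\mid S]$, and in particular the mean and variance of $Q$. We may therefore assume that $Q$ takes at least two values in both models.

Let $q_0<q_1<\cdots$ be its values in the first model. By Bayes' rule, the probability of $q_k$ given $S=s$ is proportional to $\omega_ku^{\theta_k}$. Here $u=e^{t(s)}$, $\omega_k>0$ and the exponents $\theta_k$ increase strictly. Divide by the first term, and replace $u$ by a multiple of a positive power of $u$. We may then assume that $\theta_0=0$, $\theta_1=1$ and $\omega_0=\omega_1=1$. Define

$$\mathbf A(u)=\sum_k\omega_k\mathbf e(q_k)u^{\theta_k},$$

and define $\mathbf B(\tilde u)$ likewise for the second model. For almost every score, $\mathbf A(u)=\lambda\mathbf B(\tilde u)$ with a scalar $\lambda>0$.

**The two lowest values.** The posterior mean of $Q$ increases strictly with $u$, since its derivative in $\log u$ is the covariance of two strictly increasing functions of $Q$. By Assumption 3, its essential infimum is $q_0$. The same holds for the second model, so $\tilde q_0=q_0$. We can thus choose a sequence of scores, satisfying the proportionality above, along which $u\to0$ and $\tilde u\to0$.

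Along this sequence, the first coordinate gives $\lambda\to1$. The posterior moments of $Q-q_0$ give

$$(q_1-q_0)^ju\sim(\tilde q_1-q_0)^j\tilde u,\qquad j=1,2.$$

Dividing one relation by the other shows that $\tilde q_1=q_1$.

**The remaining values.** Suppose that $\mathbf A\ne\mathbf B$. Let $x>1$ be the least exponent at which their coefficients differ, and let $\mathbf d\ne0$ be the difference. It is a combination of at most two vectors $\mathbf e(y)$ with $y>q_1$. By the Vandermonde determinant, $\mathbf d$, $\mathbf e(q_1)$ and $\mathbf e(q_0)$ are linearly independent.

Since $\mathbf B(0+)=\mathbf e(q_0)$ and $\mathbf B'(0+)=\mathbf e(q_1)$,

$$\begin{aligned}0&=[\mathbf A(u)-\mathbf B(u)]+[\mathbf B(u)-\mathbf B(\tilde u)]+(1-\lambda)\mathbf B(\tilde u)\\&=u^x(\mathbf d+o(1))+(u-\tilde u)(\mathbf e(q_1)+o(1))+(1-\lambda)(\mathbf e(q_0)+o(1)).\end{aligned}$$

The three perturbed vectors are eventually independent. This forces $u^x=0$, which is impossible.

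Hence $\mathbf A=\mathbf B$, so the values, weights and exponents agree. Strict monotonicity of the posterior mean gives $u=\tilde u$ almost surely. The conditional laws of $Q$ given $S$ therefore agree. Corollary 1 follows because its models satisfy Assumption 3. ∎

### Proof of Theorem 3

**Part (i).** Let $\Delta=\mathbb P(\mathbf 1\{S>1/2\}\ne\mathbf 1\{Q>1/2\})$. For every $\tau$,

$$|\rho(\tau)-\mathbb P(\tau<S\le1/2)|\le\Delta.$$

The inequality of Massart (1990) states that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2nx^2}$. It gives a band of width $O(n^{-1/2})$ for $\mathbb P(\tau<S\le1/2)$, with failure probability $\delta/2$. It remains to bound $\Delta$.

For $0<h\le1$, put

$$W_h=\begin{cases}1,&|S-\frac12|<h,\\[2pt]\dfrac{b_2(V)-2Sb_1(V)+S^2}{(S-\frac12)^2},&\text{otherwise.}\end{cases}$$

The numerator is the average of $(Y_i-S)(Y_j-S)$ over pairs of distinct votes $Y_i,Y_j$. It lies in $[-1,1]$ and has conditional mean $(Q-S)^2$. On the event defining $\Delta$ we have $|Q-S|\ge|S-1/2|$. Hence $\Delta\le\mathbb EW_h$ for every law.

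Let $\bar W_h$ and $\hat v_h$ be the sample mean and the unbiased sample variance. As $|W_h|\le h^{-2}$, the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) gives, with probability at least $1-\delta'$,

$$\mathbb EW_h\le\bar W_h+\sqrt{\frac{2\hat v_h\log(2/\delta')}{n}}+\frac{14\log(2/\delta')}{3h^2(n-1)}.$$

Apply this at each $h_k=2^kn^{-1/5}\le1$, $k\ge0$, with $\delta'=2^{-k-2}\delta$. Widen the band by the positive part of the smallest of these bounds. The total failure probability is at most $\delta$.

On $\mathcal P_\sigma$ we have $\mathbb EW_h\le2Lh+\sigma^2/h^2$ and $\mathbb EW_h^2\le Ch^{-3}$. The positive part of the $k$th bound therefore has expectation at most

$$2Lh_k+\frac{\sigma^2}{h_k^2}+C\sqrt{\frac{k+1}{nh_k^3}}+C\frac{k+1}{nh_k^2}.$$

The last two terms are $O(n^{-1/5})$, uniformly in $k$. Choose $h_k$ within a factor of two of $\max(\sigma^{2/3},n^{-1/5})$.

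**Part (ii).** Suppose that two laws give samples within total variation distance $1/4$. Under either law, a distribution-free interval then contains both values of $\rho(1/2)$ with probability at least $1-2\delta-1/4\ge1/4$. We construct two such pairs. In both, $S$ is uniform on $[0,1]$, and $Q=S$ outside the window $1/2<S<1/2+h$.

For the first pair, take $h\le1/8$. On the window, compare $Q=S$ with $Q=S\pm h$, using a fair random sign. The first law lies in every $\mathcal P_\sigma$, and the values of $\rho(1/2)$ are $0$ and $h/2$. On the window, the vote probabilities are bounded below and differ by $O(h^2)$, because the linear terms cancel. The $\chi^2$ divergence per video is thus $O(h^5)$. Taking $h=cn^{-1/5}$ with $c$ small gives a lower bound of order $n^{-1/5}$.

For the second pair, let $\sigma>0$ and $h=\sigma^{2/3}/4$. On the window, put

$$Q=\frac12+\frac{h(K-1/2)}{m+1},$$

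where $K\sim\mathrm{Bin}(m+1,1/2)$ is conditioned to be even under one law and odd under the other. These two laws of $K$ have the same first $m$ moments, since the $(m+1)$th difference of a polynomial of degree at most $m$ is zero. The observed laws therefore coincide. Both laws lie in $\mathcal P_\sigma$, because $\mathbb E(S-Q)^2\le4h^3$. Their values of $\rho(1/2)$ are $2^{-m}h$ and $0$, which gives a lower bound of order $\sigma^{2/3}$. ∎

### Proof of Theorem 4

**Part (i).** The function $F_v$ is the distribution function of the variable that equals $S$ if $V=v$ and $+\infty$ otherwise. Massart's inequality and a union bound place the true model in $\mathcal C_n$ with probability at least $1-\delta$. On this event, $\hat\tau$ is at least the true oracle threshold. Also, every model in $\mathcal C_n$ satisfies

$$d:=\max_v\|\tilde F_v-F_v\|_\infty\le2r_n.$$

The rest of the proof is deterministic.

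**Part (ii): competitors with ties.** We first show that a competitor with $d=0$ equals the true model up to a shift, even if its link is only non-decreasing.

Use (A.1) with $q_0=0$. Since $\mu_1\{0\}=0$, we get $\nu_1\{0\}=0$. So the competitor places only the share $0$ at position $0$. Rescale so that $\mu_0\{0\}=\nu_0\{0\}=1$.

Suppose that the rescaled laws of $(\theta,Q)$ and $(\tilde\theta,\tilde Q)$ first differ at position $x>0$. Below $x$, both have placed exactly the shares $0,\dots,(k-1)/J$, for some $1\le k\le J$. Put $y=k/J$. At $x$, the true model can place only the share $y$, and the competitor only shares of at least $y$.

Evaluating (A.2) at $\{x\}$ gives $D_1\{x\}=D_2\{x\}=0$. So the competitor's integral of $q(q-y)$ at position $x$ equals that of the true model, which is zero. It therefore places only the share $y$ there, and $D_1\{x\}=0$ makes the masses equal. This contradicts the choice of $x$. The noise laws then agree as in Step 8.

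**Part (ii): continuity.** Take a sequence of models with $d\to0$, shifted so that $\tilde\theta$ has median $0$. Independence gives $\mathbb P(|\tilde\varepsilon|>t)\le2\mathbb P(|\tilde S|>t)$. The noise laws are therefore tight, and so are the laws of $\tilde\theta$.

Along a subsequence, the weights and the noise laws converge. So do the link values, with finite limits wherever the limiting weight is positive. The limit is a competitor with a non-decreasing link and $d=0$, so it is the true model up to a shift.

Normalize now by $\tilde\eta(0)=\eta(0)=0$. We have shown that $d\to0$ implies

$$\tilde\vartheta:=(\tilde\pi,\tilde\eta)\to\vartheta:=(\pi,\eta),\qquad\tilde G\to G\text{ weakly},$$

where links are viewed as vectors of $J+1$ values. The laws of $S$ given $Q\le1/2$ then converge weakly, and so their $(1-\alpha)$-quantiles converge when the limiting quantile is unique. This proves the claim about $\hat\tau$.

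**Part (ii): the rate.** Write $\Phi$ for the distribution function of $\varepsilon$, and put $O_j=\mu_j*\Phi=\sum_vb_j(v)F_v$. The competitor satisfies $\nu_0*\tilde O_1=\nu_1*\tilde O_0$, so

$$(\nu_0*\mu_1-\nu_1*\mu_0)*\Phi=\nu_0*(O_1-\tilde O_1)-\nu_1*(O_0-\tilde O_0).$$

Convolve both sides with a standard normal density, and call the result $\Psi(\tilde\vartheta)$. The right side shows that $\|\Psi(\tilde\vartheta)\|_\infty\le Cd$. The left side shows that $\Psi$ is a smooth map from a finite-dimensional space to the bounded functions, with $\Psi(\vartheta)=0$.

We show that its derivative at $\vartheta$ is injective. Write $\eta_k=\eta(k/J)$. Take a direction with $\sum_k\dot\pi_k=0$ and $\dot\eta_0=0$, and put

$$\dot\mu_j=\sum_k(k/J)^j\big(\dot\pi_k\delta_{\eta_k}-\pi_k\dot\eta_k\delta'_{\eta_k}\big).$$

Suppose that the derivative vanishes in this direction. Differentiating in the score and cancelling the noise as in (A.1) gives

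$$\dot\mu_0*\mu_1=\dot\mu_1*\mu_0.$$

Subtracting a multiple of $\pi$ from $\dot\pi$ preserves this identity, so we may do so to arrange $\dot\pi_0=0$.

Suppose that some pair $(\dot\pi_k,\dot\eta_k)$ is then non-zero, and take the least such $k\ge1$. The left side is supported in $[\eta_k+\eta_1,\infty)$. At the point $\eta_k$, the right side has the non-zero component

$$\pi_0(k/J)(\dot\pi_k\delta_{\eta_k}-\pi_k\dot\eta_k\delta'_{\eta_k}).$$

This is a contradiction. So $\dot\eta=0$ and the original $\dot\pi$ is a multiple of $\pi$. Its entries sum to zero, so it vanishes.

Injectivity gives $\|\tilde\vartheta-\vartheta\|\le C\|\Psi(\tilde\vartheta)\|_\infty\le C'd$ near $\vartheta$. By the continuity step, this covers all models with $d$ small enough. The bound $\|\tilde\pi-\pi\|_1\le2$ covers the others.

For the ceiling, linear-programming duality gives

$$\beta_\alpha=\min_{0\le\lambda\le1/\alpha}\left\{\lambda\alpha+\mathbb E\left(\frac{P_{\rm suf}(Q)}{\mathbb EP_{\rm suf}(Q)}-\lambda\frac{P_{\rm dis}(Q)}{\mathbb EP_{\rm dis}(Q)}\right)^{+}\right\}.$$

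Both denominators are positive at $\pi$, so this expression is Lipschitz near $\pi$.

**Part (iii).** Take a sequence of models in the restricted class with $d\to0$, normalized by $\tilde\eta(0)=0$. The links are uniformly bounded, so the noise laws are tight. By the Arzelà–Ascoli and Prokhorov theorems, every subsequence has a further subsequence along which the links converge uniformly and $\tilde\pi$ and $\tilde G$ converge weakly. The limit has a strictly increasing link and the true observed law. By Theorem 1, it has the true law of $(S,Q)$. ∎
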